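# Finitely convergent concavity cuts from simplicial cones at arbitrary vertices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tuy's concavity cut is derived from a cone with $n$ edges. In 2001 Porembski made the pure cutting plane algorithm for concave minimization finite, whatever vertices its search phase delivers, by using cones that may have exponentially many edges. We show that $n$ edges suffice. For a rational polytope, a concave function with bounded level sets and a positive tolerance, we construct at any prescribed vertex a concavity cut of a simplicial cone, in such a way that every sequence of these cuts is finite. For simple polytopes a variant finds an exact minimizer of any quasiconcave function. The construction takes time polynomial in the size of the current inequality system. The cuts may be shallower than Tuy's, and we give no bound on their number. We also show that a uniform bound on the depth or the number of cuts requires exponentially many edges.

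**Key words:** Concave minimization, cutting plane, concavity cut, simplicial cone, disjunctive cut, finite convergence.

## 1. Introduction

We study the problem of minimizing a concave function $f:\mathbb R^n\to\mathbb R$ over a polytope $P$. The problem is $\mathcal{NP}$-hard, and it includes bilinear programming with disjoint constraints (cf. Konno, 1976).

The oldest cutting plane method for it goes back to Tuy (1964) and Cabot (1974). A search phase delivers a vertex, one *concavity cut* removes this vertex, and the two steps are repeated until nothing is left. The cut is attractive because it is justified by a simplex: $f$ has to be examined only on the $n$ edges of a cone. Its weakness is that successive cuts can become arbitrarily shallow. Finiteness has therefore usually been enforced by additional devices, such as the facial cuts of Majthay and Whinston (1974). See Horst and Tuy (1996) for these methods, and Towle and Luedtke (2019) for more recent cuts of this family.

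Porembski (2001) obtained finiteness from the cuts alone. He moves the apex of the cone away from the polytope and uses the smallest cone with this apex that contains the polytope. The depth of the resulting cut is bounded below by a constant, regardless of the vertex supplied by the search. An exact version followed (Porembski, 2002). The cone, however, can have exponentially many edges, and the first of these papers ends by asking whether the expense is justified.

Finiteness for an arbitrary choice of vertices is also known for *facial* disjunctive programs, through the cutting plane game of Jeroslow (1980). Without faciality, Sen and Sherali (1985) gave an example of nonconvergence. Later convergence theorems use closures or cut at many vertices in each round (Owen and Mehrotra, 2001; Bienstock et al., 2020), or let the disjunction grow during the run (Chen et al., 2011).

Our aim is to determine what finite convergence really costs when there is one cut per iteration and the vertex is prescribed. A depth guarantee turns out to be inherently expensive. Finite convergence is not: it can be achieved with Tuy's own formula, by changing only the simplicial cone to which the formula is applied. To our knowledge, no cut justified by polynomially many points was known to give finite convergence for every search phase. The reason is a geometric fact that does not involve $f$. A polytope can be cut away in finitely many pieces, each close to a line segment, even if an opponent dictates a vertex that each piece must contain.

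Section 2 fixes the terminology and proves the lower bounds. Section 3 states the geometric theorem, and Section 4 proves it. Section 5 derives three finite algorithms from it. We close with some remarks.

## 2. Depth and Size of Concavity Cuts

We consider the problem

$$\text{minimize } f(x)\quad\text{s.t. } x\in P=\{x\in\mathbb R^n\mid Ax\le b\},\tag{2.1}$$

where $n\ge2$ and $P$ is a nonempty rational polytope. Unless stated otherwise, $f$ is concave on $\mathbb R^n$ and its level sets $L(\gamma)=\{x\mid f(x)\ge\gamma\}$ are bounded. We seek a point of $P$ whose value is within $\varepsilon>0$ of the optimum. The Euclidean norm is $|\cdot|$, the maximum norm is $\|\cdot\|$, and $B=[-1,1]^n$. For a nonempty compact set $S$ we write $h_S(c)=\max_{y\in S}c^{\mathsf T}y$.

Let $\hat f$ be the best value found so far, $L=L(\hat f-\varepsilon)$, and $P_k$ the current polytope. A *cut at* a vertex $x$ of $P_k$ is a linear inequality violated by $x$. It *removes* the points of $P_k$ that violate it, and it is *valid* if all of these lie in $L$. Its *depth* is the Euclidean distance from $x$ to its hyperplane. Its *size* is the least number of points of $L$ whose convex hull contains the removed set.

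Suppose that $P_k\subset a+\operatorname{cone}(u_1,\dots,u_n)$, where $a\in\operatorname{int}L$ and the $u_i$ are linearly independent. The *concavity cut* of this simplicial cone passes through the $n$ points where the edges leave $L$, and discards the side containing $a$. It is valid and has size at most $n+1$. Tuy's cut is the case of the tangent cone at a nondegenerate vertex. Porembski's cut from a cone with $s$ edges has size at most $s+1$.

**ALGORITHM I**

> **Set** $\hat f:=\infty$, $P_1:=P$ **and** $k:=1$;
> **While** $P_k\ne\emptyset$ **do**
> **begin**
> let the search phase choose a vertex $x$ of $P_k$, and update $\hat f$;
> derive one valid cut at $x$, updating $\hat f$ if better points of $P$ are met;
> add the cut to $P_k$ to obtain $P_{k+1}$, **and set** $k:=k+1$;
> **end.**

Usually the search returns a *star optimum*, that is, a vertex with no better neighbor. If the depths are bounded away from zero, the chosen vertices are uniformly separated and the algorithm is finite (Horst and Tuy, 1996, Theorem V.2). Porembski's depth bound depends only on $f$, $\varepsilon$ and the optimal value. Hence so does his bound on the number of cuts. Neither kind of bound is possible for cuts of moderate size.

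**THEOREM 2.1** *Let $n=d+2\ge3$, $\varepsilon=1$, and $f(u,y)=-\max\{|u|,|y|/\sqrt d\}$ for $u\in\mathbb R^2$, $y\in\mathbb R^d$. For every $m\ge3$ there are a rational polytope with optimal value $-1$ and a search rule with the following property. If all cuts have size less than $\frac14e^{d/8}$, then Algorithm I begins with at least $m/2$ cuts that are made at global minimizers and have depth less than $1/m$.*

*Proof.* Let $G$ be a polygon with $m$ rational vertices on the unit circle and with $0\in\operatorname{int}G$. Choose a rational $\eta\in(0,1/m)$ such that no strip of width $2(d+1)\eta$ contains three vertices of $G$. Put

$$P=\{(u,y)\mid \|y\|\le1,\ u\in(1-\eta\|y\|)G\}.$$

For each vertex $v$ of $G$, the point $(v,0)$ is a vertex of $P$ and a global minimizer. Call $v$ *intact* as long as neither $(v,0)$ nor any of the points $((1-\eta)v,\sigma)$, $\sigma\in\{\pm1\}^d$, has been removed. While possible, the search chooses $(v,0)$ with $v$ intact.

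We have $L=\{(u,y)\mid |u|\le2,\ |y|\le2\sqrt d\}$. If $((1-\eta)v,\sigma)$ is a convex combination of points of $L$, one of them satisfies $\sigma^{\mathsf T}y\ge d$. By Hoeffding's inequality, a given point of $L$ satisfies this for at most a fraction $e^{-d/8}$ of all $\sigma$. So for each $v$ a cut removes fewer than a quarter of the points $((1-\eta)v,\sigma)$.

Let $\alpha^{\mathsf T}u+\gamma^{\mathsf T}y\le\beta$ be the cut at $(v,0)$. At least a quarter of all $\sigma$ satisfy $\gamma^{\mathsf T}\sigma\ge\|\gamma\|$. Therefore

$$(1-\eta)\alpha^{\mathsf T}v'+\|\gamma\|\le\beta\quad\text{for every intact }v'.\tag{2.2}$$

Taking $v'=v$ and using $\alpha^{\mathsf T}v>\beta$ gives $\|\gamma\|<\eta\,\alpha^{\mathsf T}v$. We may thus normalize $|\alpha|=1$, and then $\|\gamma\|<\eta$. By (2.2) every intact $v'$ has $\alpha^{\mathsf T}v'\le\beta+\eta$. In particular the depth is at most $\eta$. If $v'$ ceases to be intact through this cut, then also $\alpha^{\mathsf T}v'>\beta-(d+1)\eta$. By the choice of $\eta$ there are at most two such $v'$. □

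A depth guarantee is also computationally hard, no matter how the cut is justified.

**THEOREM 2.2** *Fix an integer $\nu\ge1$. Suppose we are given $P$, a function $f$ that is the minimum of three concave polynomials of degree at most two, and a star optimum $x$. It is $\mathcal{NP}$-hard to return either a point of $P$ better than $x$, or a cut at $x$ of depth at least $2^{-n^\nu}$ that is valid for $\hat f=f(x)$ and $\varepsilon=\frac12$.*

*Proof.* Let $M$ be the identity plus the Laplacian of a graph with $d=n-1$ nodes, and let $K$ be a positive integer. Deciding whether $\sigma^{\mathsf T}M\sigma>K$ for some $\sigma\in\{\pm1\}^d$ is the $\mathcal{NP}$-complete maximum cut problem (Garey et al., 1976). Put $\eta=2^{-n^\nu-2}$, $\rho=1/(2d)$, and

$$f(y,t)=-\max\{K,\ y^{\mathsf T}My,\ t^2\},$$

$$P=\{(y,t)\mid\|y\|\le1,\ 0\le t\le\eta\min\{2-\|y\|,\ 2+\rho-2\|y\|\}\}.$$

The neighbors of $x=(0,2\eta)$ have $\|y\|=\rho$, hence $y^{\mathsf T}My\le2d^2\rho^2\le K$. So $x$ is a star optimum with value $-K$.

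A better point has $y^{\mathsf T}My>K$, and by convexity the answer is then yes. A cut of depth at least $4\eta$ removes the origin, and hence one of the points $(\pm\sigma,0)$ for every $\sigma$. If it is valid, then $\sigma^{\mathsf T}M\sigma\le K+\frac12$ for all $\sigma$, and the answer is no. □

## 3. Needle Cuts: Basic Concepts

From now on we assume, after scaling and translation, that $P\subset[0,1]^n$. We look for cuts whose removed sets are easy to inspect for every concave function.

**DEFINITION 3.1** *A cut at $x$ is a $\delta$-needle cut with tip $q$ if the set it removes is contained in $[x,q]+\delta B$.*

Our main result is the following. The vector $\ell$ is needed only in Section 5.3 and may be taken to be zero elsewhere.

**THEOREM 3.1** *Let $P_1\subset[0,1]^n$ be a rational polytope, and let $\delta\in(0,1]$ and $\ell$ be rational with $\|\ell\|_1\le1$. There is a deterministic rule with the following properties.*

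1. *Given any vertex $x$ of $P_k$, it returns a $\delta$-needle cut at $x$ whose tip satisfies $q\in P_1$ and $\ell^{\mathsf T}q\le\ell^{\mathsf T}x+\delta$. Adding this cut defines $P_{k+1}$.*
2. *However the vertices are chosen, $P_k=\emptyset$ for some $k$.*
3. *Each iteration takes time polynomial in the encoding length of $\delta$, $\ell$ and the system defining $P_k$, including all earlier cuts.*

Segments cannot be replaced by points in this theorem.

**PROPOSITION 3.1** *Let $P_1$ be the triangle with vertices $(0,0)$, $(1,0)$, $(\frac12,1)$, and let $\delta<\frac14$. If every cut at $x$ removes only points of $x+\delta B$, the vertices can be chosen so that $P_k$ is never empty.*

*Proof.* Choose a vertex $x$ with $|x_1-\frac12|\le\delta$. The cut keeps $(0,0)$ and $(1,0)$, so its line meets the segments from $x$ to both points. The new edge therefore has one endpoint to the left of $x$ and one to the right, both within distance $\delta$ of $x$. One of them can be chosen next. □

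We need two tools. The first is the usual packing argument.

**LEMMA 3.1** *Let $\gamma>0$. There is no infinite sequence of nonempty compact sets $S_1\supset S_2\supset\cdots$ with vectors $\|c_t\|_1\le2$ such that $h_{S_{t+1}}(c_t)\le h_{S_t}(c_t)-\gamma$ for all $t$.*

*Proof.* Maximizers of $c_t$ over $S_t$ would be points of $S_1$ at mutual distance at least $\gamma/2$. □

The second is a constructive form of the classical fact that a compact convex set has slices of small diameter. Put $\theta(\delta)=(\delta/32)^{2n+1}$.

**LEMMA 3.2** *Given a nonempty rational polytope $S\subset[0,1]^n$, a rational vector $w$ and a rational $\delta\in(0,1]$, one can compute in polynomial time a vector $c$ with $\|c-w\|_1\le\delta/8$ such that*

$$\{y\in S\mid c^{\mathsf T}y\ge h_S(c)-\theta(\delta)\}$$

*has diameter at most $\delta$ in the maximum norm.*

*Proof.* Let $\zeta$ be the power of $\frac12$ in $(\delta/32,\delta/16]$, and let $c^0=w$. For $i=1,\dots,n$ consider the objectives $c^{i-1}+te_i$ with $t\in[0,\zeta^{2i-1}]$. Take maximizers $y^-$ and $y^+$ for the left and right ends of the interval, so that $y_i^+-y_i^-\le1$. A maximizer for the midpoint lets us halve both the interval and this bound. After $\log_2(1/\zeta)$ steps the interval has length $\zeta^{2i}$ and $y_i^+-y_i^-\le\zeta$. Let $c^i$ be the objective at its midpoint, and finally put $c=c^n$. Then $\|c-c^i\|_1\le2\zeta^{2i+1}$ for $i=0,\dots,n$.

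Let $y$ belong to the stated set. For all $y'\in S$ we have $(c^i)^{\mathsf T}(y'-y)\le3\zeta^{2i+1}$. The final points $y^\pm$ of step $i$ maximize $c^i\pm\frac12\zeta^{2i}e_i$. It follows that $y_i^--6\zeta\le y_i\le y_i^++6\zeta$. Thus each coordinate varies by at most $13\zeta\le\delta$. □

If we were free to choose the vertex, these lemmas would already give a finite algorithm, since we could keep cutting off small slices. But the prescribed vertex may lie in the middle of a wide, almost flat part of the boundary, as in Theorem 2.1.

We then remove the vertex only barely, and tilt the hyperplane so that it also shaves off a needle pointing uphill, toward the level of a small slice. If the search keeps returning to the same place, these needles wear the slice away. The difficulty is that each cut creates new vertices to which the search can move. Those that are close will be handled by a finite process. Those that are far away will have a larger value of a fixed convex function.

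## 4. Constructing the Cuts

Throughout this section

$$\theta=\theta(\delta),\qquad r=\theta/8,\qquad\kappa=r/(2n),$$

and $x$ is the vertex presented in iteration $k\ge1$.

### 4.1. PHASES AND GROUPS

The run is divided into *phases*. At the start of a phase we apply Lemma 3.2 to the current polytope, with $w=-\ell$ and the given $\delta$. We record the resulting vector $c$ and the value $h=h_{P_k}(c)$. The next phase starts at the first iteration with $h_{P_k}(c)\le h-\theta/2$. By Lemma 3.1 there are finitely many phases.

If $c^{\mathsf T}x>h-\theta$, we return the cut $c^{\mathsf T}y\le h-\theta$. It is a $\delta$-needle cut with tip $x$, and it ends the phase. In every other iteration there is a point

$$p\in P_k\quad\text{with}\quad c^{\mathsf T}(p-x)>4r,\quad\text{and hence}\quad\|p-x\|>2r.\tag{4.1}$$

The cuts made in these iterations are sorted into *groups* $1,2,\dots$, numbered in order of creation within the phase. Let $Q_0$ be the polytope at the start of the phase. Let $Q_j$ be $Q_{j-1}$ together with the cuts made so far by group $j$. Each $Q_j$ shrinks with time, and the last one is $P_k$. A group ignores the cuts of younger groups. This use of nested relaxations comes from the finiteness proofs of Jeroslow (1980) and Balas et al. (1993).

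Group $j$ has a fixed *center* $z_j\in P_1$ and a *level* $s_j$, which can only decrease. They determine

$$w_j=c+2\kappa z_j,\qquad D_j=\{y\mid w_j^{\mathsf T}y\le s_j\},\qquad U_j=\{y\mid\|y-z_j\|<\delta/2\}.$$

Note that $\|w_j-c\|_1\le r$. Initially $s_j=w_j^{\mathsf T}z_j$. We shall maintain

$$Q_j\cap D_j=Q_{j-1}\cap D_j\qquad\text{and}\qquad s_j\ge w_j^{\mathsf T}z_j-\kappa\delta^2/8.\tag{4.2}$$

Let $i$ be the least index such that $x$ is a vertex of $Q_i$. If $i\ge1$, then

$$w_i^{\mathsf T}x\ge s_i,\tag{4.3}$$

since otherwise $Q_i$ and $Q_{i-1}$ would coincide near $x$ by (4.2). We distinguish two cases.

*Case 1:* $i\ge1$ and $x\in U_i$. We assign $x$ to group $i$.

*Case 2:* $i=0$ or $x\notin U_i$. We create a new group with center $x$, call it a *child* of $i$, and assign $x$ to it.

Put $g(y)=c^{\mathsf T}y+\kappa|y|^2$. In Case 2 with $i\ge1$, (4.2) and (4.3) give

$$g(x)-g(z_i)=w_i^{\mathsf T}(x-z_i)+\kappa|x-z_i|^2\ge\kappa\delta^2/8.\tag{4.4}$$

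Let $j$ be the group to which $x$ is assigned. In both cases $x$ is a vertex of $Q_j$, $x\in U_j$, and $w_j^{\mathsf T}x\ge s_j$. The group makes a *clearing cut* if $w_j^{\mathsf T}x>s_j$, and a *tilting cut* if $w_j^{\mathsf T}x=s_j$.

### 4.2. CLEARING CUTS

Let $\bar Q_j$ be $Q_{j-1}$ together with only the tilting cuts of group $j$, and put

$$X=(\bar Q_j\cap D_j)\cup(\bar Q_j\setminus U_j).$$

A clearing cut will be an inequality that holds on $X$ and is violated by $x$. The set $X$ shrinks with time, so it satisfies all earlier clearing cuts of the group. Thus $X\subset Q_j$. Since $x$ is a vertex of $Q_j$ and $x\notin X$, we have $x\notin\operatorname{conv}X$.

The set $X$ is a union of $2n+1$ polytopes $\{y\mid A_iy\le b_i\}$, each obtained by adding one inequality to $\bar Q_j$. Following Balas (1979), we solve

$$\begin{array}{ll}\text{maximize}&\alpha^{\mathsf T}x-\beta\\ \text{s.t.}&\alpha=A_i^{\mathsf T}u_i,\quad\beta\ge b_i^{\mathsf T}u_i,\quad u_i\ge0\quad(i=0,\dots,2n),\\&\|\alpha\|\le1,\quad|\beta|\le n.\end{array}\tag{4.5}$$

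By Farkas' lemma the feasible pairs $(\alpha,\beta)$ are exactly the inequalities $\alpha^{\mathsf T}y\le\beta$ that obey these bounds and hold on $X$. This remains true if some of the polytopes are empty, because the rows of each $A_i$ positively span $\mathbb R^n$. The optimal value is therefore positive. The feasible region contains no line, and we take the cut given by an optimal *vertex*.

This cut removes only points of $U_j$, so it is a $\delta$-needle cut with tip $x$. The level is not changed, and (4.2) is preserved.

### 4.3. TILTING CUTS

Now let $w_j^{\mathsf T}x=s_j$. Each group keeps a list of *anchors*. These are pairs $(a,\pi)$ with

$$\pi^{\mathsf T}(y-a)\ge\|y-a\|\quad\text{for all }y\in Q_j.\tag{4.6}$$

This property persists as $Q_j$ shrinks. An anchor *fits* $x$ if

$$\pi^{\mathsf T}(x-a)\le r/2\qquad\text{and}\qquad\pi^{\mathsf T}(y-x)\ge\|y-x\|\ \text{ for all }y\in Q_j\cap D_j.\tag{4.7}$$

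This can be tested with $2n$ linear programs.

If no anchor fits, we create one with $a=x$. Let $M$ be the matrix of $n$ linearly independent inequalities of $Q_j$ that are active at $x$. Let $\mu$ be the largest absolute value of an entry of $M^{-1}$, and put $\pi=-\mu M^{\mathsf T}(1,\dots,1)^{\mathsf T}$. Since $M(x-y)\ge0$ on $Q_j$, both (4.6) and (4.7) hold.

Take the first anchor that fits, and define

$$N=\|\pi\|_1,\qquad\delta'=r^2/N,\qquad\theta'=\theta(\delta'),\qquad S=\{y\in Q_j\mid\pi^{\mathsf T}(y-a)=r\}.$$

Put $\tau=r-\pi^{\mathsf T}(x-a)$. By (4.6) and (4.7) we have $\|x-a\|\le r/2$ and $r/2\le\tau\le r$. By (4.1),

$$\pi^{\mathsf T}(p-a)\ge\|p-a\|>r.$$

Hence $N\ge1$, and $S$ contains the point $x+t(p-x)$ with $t=\tau/\pi^{\mathsf T}(p-x)\ge\tau/N$.

Apply Lemma 3.2 to $S$, $w_j$ and $\delta'$, and call the result $c'$. Let $N_{\max}$ be the largest value of $\|\pi\|_1$ among the present anchors of the group. Set

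$$\lambda=\frac{h_S(c')-c'^{\mathsf T}x-\theta'/2}{\tau},\qquad\sigma=2^{-k}\min\Big\{\frac{\kappa\delta^2}{8},\ \theta',\ \frac1{N_{\max}}\Big\}.\tag{4.8}$$

The tilting cut is

$$\varphi(y):=(c'-\lambda\pi)^{\mathsf T}(y-x)\le-\sigma,\tag{4.9}$$

and the level is lowered from $s_j$ to $s_j-\sigma$. As the tip $q$ we take a maximizer of $\pi^{\mathsf T}y$ over $T=\{y\in Q_j\mid\varphi(y)\ge-\sigma\}$.

**PROPOSITION 4.1** *The inequality (4.9) is a $\delta$-needle cut at $x$ with tip $q$, and $\ell^{\mathsf T}q\le\ell^{\mathsf T}x+\delta$. It preserves (4.2). Every point of $S$ that satisfies it has $c'^{\mathsf T}y\le h_S(c')-\theta'/2$.*

*Proof.* The vertex is removed because $\varphi(x)=0$. On $S$ we have $\pi^{\mathsf T}(y-x)=\tau$, so

$$\varphi(y)=c'^{\mathsf T}y-h_S(c')+\theta'/2\quad\text{for }y\in S.\tag{4.10}$$

This proves the last assertion.

Next we verify (4.2). Since $\|c'-c\|_1\le2r$, (4.1) gives $c'^{\mathsf T}(p-x)\ge2r$. The point of $S$ found above shows that $h_S(c')-c'^{\mathsf T}x\ge2r\tau/N$. Using $\theta'\le\delta'$ and $2\tau\ge r$, we obtain

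$$\lambda\ge\frac{2r}N-\frac{\delta'}r=\frac rN\ge\delta'.$$

Let $y\in Q_j$ satisfy $w_j^{\mathsf T}y\le s_j-\sigma$, that is, $w_j^{\mathsf T}(y-x)\le-\sigma$. By (4.7),

$$\varphi(y)\le w_j^{\mathsf T}(y-x)+\delta'\|y-x\|-\lambda\|y-x\|\le-\sigma.$$

So the first part of (4.2) holds for the new level. The second part holds because the decrements in (4.8) sum to at most $\kappa\delta^2/8$. For any other group $i$, (4.2) is not affected by shrinking $Q_{i-1}$.

We now show that $T\subset[x,q]+\delta B$. If $y\in T$ and $\pi^{\mathsf T}(y-a)\le r$, then $\|y-x\|\le3r/2\le\delta$ by (4.6). If $y\in T$ and $\pi^{\mathsf T}(y-a)\ge r$, write

$$y=x+t_y(y'-x),\qquad t_y=\pi^{\mathsf T}(y-x)/\tau\in[1,2N/r].$$

Then $y'\in S$ and $\varphi(y')=\varphi(y)/t_y\ge-\sigma\ge-\theta'/2$. By (4.10) and Lemma 3.2, all these points $y'$ lie in a set of diameter at most $\delta'$.

This applies to $q$ as well, because $T$ contains a maximizer of $c'$ over $S$. Moreover $t_y\le t_q$. Thus $x+t_y(q'-x)$ lies on $[x,q]$, and its distance from $y$ is at most $2N\delta'/r=2r\le\delta$. As $P_k\subset Q_j$, the removed set is contained in $T$.

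Finally, $c'^{\mathsf T}(q-x)=\varphi(q)+\lambda\pi^{\mathsf T}(q-x)\ge-\sigma$ and $\|c'+\ell\|_1\le\delta/8+2r$. Hence $\ell^{\mathsf T}(q-x)\le\sigma+\delta/8+2r\le\delta$. □

### 4.4. FINITE CONVERGENCE

**PROPOSITION 4.2** *Every group makes only finitely many cuts.*

*Proof.* We use induction on $j$. If the older groups make finitely many cuts, then from some iteration on $Q_{j-1}$ is a fixed polytope $R$. We consider only these later iterations.

*The group creates finitely many anchors.* When an anchor is created at $a$, this point is a vertex of $Q_j$ with $w_j^{\mathsf T}a=s_j$. By (4.2) it is a vertex of $R\cap D_j$. So either $a$ is a vertex of $R$, or it lies in the relative interior of an edge of $R$ on which $w_j^{\mathsf T}y$ is not constant. No point is presented twice. If there were infinitely many anchors, infinitely many would therefore lie in the relative interior of one such edge.

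Let $(a,\pi)$ be one of them, created in iteration $k$, and let $a'$ be the point of a later one. The tangent cone of $R\cap D_j$ at $a$, in iteration $k$, is

$$\operatorname{cone}(R-a)\cap\{v\mid w_j^{\mathsf T}v\le0\}.$$

The tangent cone at $a'$, in the iteration in which $a'$ is presented, is the same, since $\operatorname{cone}(R-a')=\operatorname{cone}(R-a)$. By (4.6) we have $\pi^{\mathsf T}v\ge\|v\|$ on this cone. So $(a,\pi)$ satisfies the second condition of (4.7) for $a'$.

Furthermore $\|a'-a\|=\Lambda\,w_j^{\mathsf T}(a-a')$, where $\Lambda$ depends only on the edge and $w_j$. The quantity $w_j^{\mathsf T}(a-a')$ is the decrease of the level between the two iterations. By (4.8) it is at most $2^{1-k}/\|\pi\|_1$. Hence $\pi^{\mathsf T}(a'-a)\le2^{1-k}\Lambda$, which is at most $r/2$ if $k$ was chosen large enough. Then $(a,\pi)$ fits $a'$, and no anchor would have been created there. This is a contradiction.

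*Each anchor is used finitely often.* The number $\theta'$ is the same at every use of the anchor. The sections $S$ at successive uses are nonempty and nested, and $\|c'\|_1\le2$. The claim follows from the last assertion of Proposition 4.1 and Lemma 3.1.

*There are finitely many clearing cuts.* We have shown that the group has a last tilting cut. After it, $\bar Q_j$ and $s_j$ are fixed, and so is the feasible region of (4.5). Every further cut comes from one of its finitely many vertices. No cut is repeated, since each is violated by a point that satisfies all earlier ones. □

*Proof of Theorem 3.1.* Property 1 has been verified for all three kinds of cut.

For property 2 it suffices to show that each phase is finite. By Proposition 4.2 each $Q_i$ runs through finitely many polytopes. The children of $i$ have distinct centers, each a vertex of one of these polytopes. So every $i\ge0$ has finitely many children. Since $g$ is bounded on $[0,1]^n$, (4.4) bounds the number of generations. Hence there are finitely many groups, and each makes finitely many cuts.

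For property 3, note that centers and anchors are computed from nonsingular subsystems of the current system. Each level arises from $w_j^{\mathsf T}z_j$ by at most $k$ decrements (4.8). All stored numbers therefore have polynomial length. There are at most $k$ groups and $k$ anchors. An iteration consists of polynomially many rank tests and linear programs on these data. □

## 5. Finite Cutting Plane Algorithms

### 5.1. CONCAVITY CUTS FROM SIMPLICIAL CONES

We now show that sufficiently thin needle cuts are concavity cuts of simplicial cones. Let $\omega\in(0,1]$ be rational and $\delta=\omega^{n+1}$. Consider a $\delta$-needle cut at $x$ with tip $q\in[0,1]^n$. If it removes all of $P_k$, we replace it by $y_n\le\min_{y'\in P_k}y'_n-\delta$, which has the same effect. Let $R$ be the closure of the removed set.

**LEMMA 5.1** *One can compute in polynomial time an $n$-simplex $\Sigma$ with*

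$$R\subset\Sigma\subset[x,q]+C_n\omega B,$$

*such that one facet of $\Sigma$, its base, lies in the cut hyperplane and $R$ meets no other facet. The constant $C_n$ depends only on $n$.*

*Proof.* Constants in $O(\cdot)$ depend only on $n$. Normalize the cut $\alpha^{\mathsf T}y\le\beta$ and number the variables so that $|\alpha_n|=\|\alpha\|=1$. Use $\alpha^{\mathsf T}y-\beta$ as the new last coordinate. This changes distances by a factor of at most $n$, and the cut becomes $y_n\le0$.

Let $[s,t]$ be the part of $[x,q]$ with $y_n\ge-n\delta$, where $s_n\le t_n$. Then $t_n>0$ and $R\subset[s,t]+n\delta B$. Since $R$ contains a point with $y_n\le\delta$, we have $|s_n|\le(n+1)\delta$. Let $s'$ and $t'$ be the projections of $s$ and $t$ onto $y_n=0$. We define a simplex $\Sigma_0$ with base in this hyperplane.

*Case 1:* $t_n\ge\omega$. The apex is $t$. The base vertices are $s'$ and $s'+\omega e_i$ for $i<n$.

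*Case 2:* $t_n<\omega$. Let $v=(t'-s')/\|t'-s'\|$, or $v=e_1$ if $t'=s'$, and choose $j$ with $|v_j|=1$. The apex is $t'+\omega e_n$. The base vertices are $s'$, $t'+\omega v$, and $s'+\omega e_i$ for $i<n$, $i\ne j$.

In both cases $\Sigma_0$ contains $[s',t]$, lies within $O(\omega)$ of $[s,t]$, and has diameter $O(1)$ and volume at least $\omega^n/n!$. The barycentric coordinates $\lambda_1,\dots,\lambda_n$ belonging to its base vertices thus have Lipschitz constants $O(\omega^{-n})$. As $R$ lies within $O(\delta)$ of $\Sigma_0$,

$$\iota:=\omega+\max\Big\{0,\ -\min_i\min_{y\in R}\lambda_i(y)\Big\}=O(\omega).$$

The simplex $\Sigma=\{y\mid y_n\ge0,\ \lambda_i(y)\ge-\iota\text{ for }i=1,\dots,n\}$ has the required properties, because its vertices are within $O(\iota)$ of those of $\Sigma_0$. □

**LEMMA 5.2** *If all vertices of $\Sigma$ lie in $\operatorname{int}L$, then the cut is the concavity cut of a simplicial cone that contains $P_k$.*

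*Proof.* Move each base vertex radially away from the barycenter of the base until it reaches the boundary of $L$. This gives a simplex $\Sigma'$ with $\Sigma\subset\Sigma'\subset L$. Let $\lambda_0,\dots,\lambda_n$ now be its barycentric coordinates, with $\lambda_0$ belonging to the apex.

For $i\ge1$ we have $\lambda_i>0$ on $R$. Define $t_i>0$ by $1/t_i=\max_R\lambda_0/\lambda_i$. The affine function $\lambda_i-t_i\lambda_0$ is nonnegative on $R$ and vanishes at a point of $R$ with $\lambda_0>0$. Near that point $R$ and $P_k$ coincide. By convexity the function is nonnegative on all of $P_k$.

Hence $P_k$ lies in the simplicial cone $\{y\mid\lambda_i(y)\ge t_i\lambda_0(y),\ i=1,\dots,n\}$. Its apex has barycentric coordinates proportional to $(1,t_1,\dots,t_n)$ and so lies in $\operatorname{int}L$. Its edges leave $L$ at the base vertices of $\Sigma'$. □

The cone itself need not be computed, since $\Sigma$ already certifies the cut.

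**ALGORITHM II**

> **Set** $\hat f:=\infty$, $P_1:=P$, $k:=1$ **and** $\omega:=1$;
> start the rule of Theorem 3.1 with $\delta=\omega^{n+1}$ and $\ell=0$;
> **While** $P_k\ne\emptyset$ **do**
> **begin**
> (1) let the search phase choose a vertex $x$ of $P_k$;
> (2) obtain a cut at $x$ with tip $q$ from the rule, and update $\hat f$ and the best point with $x$ and $q$;
> (3) compute $\Sigma$ and evaluate $f$ at its vertices;
> (4) **if** one of these values is at most $\hat f-\varepsilon$, **then** reject the cut, halve $\omega$, restart the rule on $P_k$ with $\delta=\omega^{n+1}$, and return to (2);
> (5) add the cut to $P_k$ to obtain $P_{k+1}$, **and set** $k:=k+1$;
> **end.**

**THEOREM 5.1** *Let $P$ be a nonempty rational polytope, let $f$ be concave on $\mathbb R^n$ with bounded level sets, and let $\varepsilon>0$. For every choice of vertices, Algorithm II terminates with an $\varepsilon$-optimal solution. Every cut that it adds is the concavity cut of a simplicial cone containing $P_k$. Each trial uses $n+3$ values of $f$, and the total number of rejected trials is bounded in terms of $f$, $P$ and $\varepsilon$.*

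*Proof.* After step (2), concavity gives $f\ge\hat f$ on $[x,q]$. The function $f$ is uniformly continuous on $P+C_nB$. By Lemma 5.1 there is therefore an $\omega_0>0$, depending only on $f$, $P$ and $\varepsilon$, such that no cut is rejected once $\omega\le\omega_0$. After the last restart Theorem 3.1 applies, so the algorithm terminates.

Accepted cuts are concavity cuts by Lemma 5.2. Every point of $P$ has thus been removed by a valid cut. Since $\hat f$ never increases, $f\ge\hat f-\varepsilon$ on $P$ for the final value of $\hat f$. □

**REMARK 5.1** *Fix $\rho>0$. In any iteration one may instead use another valid rational cut of depth at least $\rho$, and then restart the rule. This can happen only finitely often. The construction can therefore serve as a safeguard that is invoked only when the ordinary cut is shallow.*

### 5.2. EXACT SOLUTION OVER SIMPLE POLYTOPES

Let $P$ now be full-dimensional and simple, so that each vertex has exactly $n$ neighbors. No such assumption is made on the later polytopes $P_k$. For a set $V$ of vertices of $P$, let $V^+$ consist of $V$ and all neighbors of its members.

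**LEMMA 5.3** *One can compute in polynomial time a rational $\delta_P\in(0,1]$ such that*

$$P\cap(\operatorname{conv}V+\delta_PB)\subset\operatorname{conv}V^+$$

*for every set $V$ of vertices of $P$.*

*Proof.* Near a vertex $v$, the polytope coincides with the simplex $\operatorname{conv}\{v\}^+$. Cramer's rule gives a computable $\gamma\in(0,\frac12]$ of polynomial length with $P\cap(v+\gamma B)\subset\operatorname{conv}\{v\}^+$ for all $v$.

Consider the following system in the variables $y_0,\dots,y_n\in\mathbb R^n$:

$$Ay_i\le\lambda_ib\quad(i=0,\dots,n),\qquad y_0+\dots+y_n=y.\tag{5.1}$$

We use Hoffman's bound (Hoffman, 1952; Schrijver, 1986, Theorem 10.5). There is a computable $H\ge1$ of polynomial length, depending only on the coefficient matrix, such that whenever (5.1) is solvable, every point is within $H$ times its largest violation of a solution. Put $\zeta=\gamma/((n+1)H)$ and $\delta_P=\zeta^{n+2}$.

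Let $y\in P$ be within $\delta_P$ of a convex combination $\sum_{i=0}^n\lambda_iv_i$ with $v_i\in V$, where $\lambda_0$ is the largest weight. Since $\lambda_0>\zeta$, one of the intervals $(\zeta^{j+1},\zeta^j]$, $j=1,\dots,n+1$, contains no weight. Transfer all weights that are at most $\zeta^{j+1}$ to $\lambda_0$. Afterwards every nonzero weight exceeds $\zeta^j$, and

$$\Big\|y-\sum_i\lambda_iv_i\Big\|\le(n+1)\zeta^{j+1}.$$

System (5.1) is solved by $y_i=\lambda_iy$. It therefore also has a solution with $\|y_i-\lambda_iv_i\|\le\gamma\zeta^j$ for all $i$. If $\lambda_i=0$, then $y_i=0$ because $P$ is bounded. Otherwise $y_i/\lambda_i\in P\cap(v_i+\gamma B)$. Hence $y\in\operatorname{conv}V^+$. □

**THEOREM 5.2** *Let $P$ be a full-dimensional simple rational polytope, and let $f$ be quasiconcave on $P$. There is a cut rule with which Algorithm I terminates at an exact global minimizer for every choice of vertices. Each cut requires the values of $f$ at no more than $2(n+1)^2$ vertices of $P$, and time polynomial in the size of the current system.*

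*Proof.* Use Theorem 3.1 with $\delta=\delta_P$. Write each of $x$ and $q$ as a convex combination of at most $n+1$ vertices of $P$. This takes polynomial time (Grötschel et al., 1988, Theorem 6.5.11). Let $V$ be the set of these vertices, and update $\hat f$ with all points of $V^+$.

By Lemma 5.3 the removed set lies in $\operatorname{conv}V^+$, where $f\ge\hat f$ by quasiconcavity. So all cuts are valid with $\varepsilon=0$, and there are finitely many. □

In particular, this gives a finite exact cutting plane method for bilinear programs over two polytopes, one of which is simple. Each value of $f$ is then the value of a linear program.

### 5.3. OUTER APPROXIMATION WITH A NONCONVEX CONSTRAINT

Prescribed vertices also occur when they are dictated by a linear objective. Consider

$$\text{minimize }\ell^{\mathsf T}x\quad\text{s.t. }x\in P,\ F(x)\le0,\tag{5.2}$$

where $\ell$ is rational, $\|\ell\|_1\le1$, and $F$ has a known rational Lipschitz constant $\Lambda\ge1$ on $P$ in the maximum norm.

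**THEOREM 5.3** *For rational $\varepsilon\in(0,1]$ there is a finite algorithm for (5.2) of the following kind. Each iteration takes an arbitrary optimal vertex of the current linear relaxation and uses $O(\Lambda/\varepsilon)$ values of $F$. It then stops, or removes that vertex by one cut that keeps all feasible points. At the end the algorithm either proves infeasibility or returns $y\in P$ with $F(y)\le\varepsilon$ and $\ell^{\mathsf T}y\le\ell^{\mathsf T}y'+\varepsilon$ for all feasible $y'$.*

*Proof.* Use Theorem 3.1 with $\delta=\varepsilon/(2\Lambda)$ and the given $\ell$. Evaluate $F$ at $\lceil1/\delta\rceil+1$ equally spaced points of $[x,q]$, including the endpoints. Each has objective value at most $\ell^{\mathsf T}x+\delta$, and $\ell^{\mathsf T}x$ is a lower bound for (5.2). If one of them satisfies $F\le\varepsilon$, return it.

Otherwise every removed point is within $3\delta/2$ of a point with $F>\varepsilon$, and is therefore infeasible. If the algorithm never returns a point, the relaxation becomes empty after finitely many cuts. □

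## 6. Concluding Remarks

Guaranteed depth and finite convergence have been treated together in the theory of concavity cuts, but their costs differ greatly. At a prescribed vertex, guaranteed depth requires cuts of exponential size, so in the worst case the large cones of Porembski (2001) are unavoidable for what they achieve. Finite convergence requires only $n$ edges.

The result is qualitative. By Theorem 2.1 the number of cuts must depend on the polytope. We have no useful upper bound for it, and the encoding length of the cuts may grow during the run. The essential point is that the number of points needed to justify a cut never grows.

Three desirable properties of a cut rule are now available in pairs. Tuy's cut has small size. Porembski's cut dominates Tuy's and is finitely convergent. The cuts constructed here have small size and are finitely convergent, but they need not dominate Tuy's cut. We do not know whether one rule can have polynomial size, dominate Tuy's cut, and be finitely convergent for every search phase.
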